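# Spurious minima in the perturbation of degenerate piecewise linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conn and Mongeau resolve degeneracy in piecewise linear optimization by perturbing the right-hand sides of the active ridges. They observe that, without convexity, this can create a local minimum although the degenerate point admits a descent direction. We ask how many such *spurious* minima can appear, and whether they can be avoided, for a continuous decomposable function with $m$ active ridges in $\mathbb R^n$, $n\ge2$.

If $p$ ridges are convex and $q$ are concave, with $p\le q+1$ or $p\ge q+n-1$, the largest number of strict spurious minima is exactly $\min\{\binom pn,\sum_{j=1}^n\binom qj\}$. For odd $m>6n$, the maximum over $p+q=m$ is $\binom{(m+1)/2}{n}$. For fixed $n$, unit normals and independent standard Gaussian perturbations, the worst-case expected number has order $m^{n-1/2}$. A perturbation with no spurious minimum at any vertex always exists. Suppose, however, that it must be drawn knowing only the ridges and which of them are convex. Then, for fixed $n$, the best probability of success that can be guaranteed is asymptotic to $2^{n-2}(n-1)!/m^{n-1}$.

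**Key words:** Piecewise linear optimization, degeneracy, perturbation, local minima, hyperplane arrangement, Littlewood–Offord inequality.

## 1 Introduction

The object of this paper is the problem

$$\min_{x\in\mathbb R^n}\ f(x)\equiv g^Tx+\sum_{i=1}^m c_i\,|a_i^Tx|, \tag{1}$$

where $n\ge2$, the coefficients $c_i$ are non-zero, and the normals $a_i$ are non-zero and pairwise non-parallel. In the language of Conn and Mongeau [6], this is the local form of a continuous *decomposable* function at a point where the *ridges* $a_i^Tx=0$ are active. (Their scalars are $\nu^i=-2c_i$.) When the normals are linearly dependent, the point is *degenerate*, and the multiplier rules of [6] no longer decide its optimality. The algorithm of [6, Section 6.1] then passes to

$$f_b(x)\equiv g^Tx+\sum_{i=1}^m c_i\,|a_i^Tx-b_i| , \tag{2}$$

where $b$ is chosen, for instance at random, to remove the degeneracy. A ray along which $f_b$ is unbounded below gives a descent direction for $f$. If instead the algorithm stops at a local minimum of $f_b$, the origin is declared optimal.

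The second verdict can be wrong. A variant of the example given in [6] is

$$f(x)=|x_1|+|x_2|-|x_1+x_2|-\tfrac12(x_1+x_2),$$

for which $(1,1)^T$ is a descent direction. Moving the third ridge to $x_1+x_2=1$ makes the origin a strict local minimum. Moving it to $x_1+x_2=-1$ leaves no local minimum at any vertex. Conn and Mongeau accept such errors because the verdict is correct for a nearby problem. We ask how extensive the phenomenon is, and whether a better choice of $b$ removes it.

The perturbation technique comes from linear programming, in the work of Charnes [3] and Wolfe [16]; see also Ryan and Osborne [14]. There, one generic perturbation serves for every objective. For non-convex piecewise smooth functions, Griewank and Walther [10] give optimality conditions under a linear independence assumption. Ye [17] proves hardness results, parameterized by the dimension, for testing local minimality of piecewise affine functions. These works concern the given point rather than the minima that a perturbation creates.

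Local minima have been counted in other settings. Clarkson [4] bounds those of a linear function on the levels of an arrangement, and recovers McMullen's upper bound theorem [12]. Auer, Herbster and Warmuth [1] obtain many minima by adding functions of separate coordinates. Applied to (2), that device gives about $(m/2n)^n$ minima, which falls short of our value by a factor tending to $n^n/n!$. Functions of the form (2) are one-hidden-layer ReLU networks with an affine term, and the critical points of such networks are studied in [11]. Wang, Díaz and Jiang [15] exhibit a nonsmooth empirical objective with polynomially many spurious minima in expectation. We know of no earlier sharp count for (2), with either adversarial or random $b$.

Section 2 fixes the terminology. Section 3 treats the worst perturbation, for which the upper bound is elementary and the point is that it is attained. Section 4 shows that, for unit normals, a Gaussian perturbation improves on the worst case by a factor of order $\sqrt m$ and no more. Section 5 shows that a safe perturbation exists, and determines asymptotically the chance of drawing one without looking at $g$ or the sizes of the $c_i$. Conclusions are in Section 6.

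## 2 Terminology

Ridge $i$ is *convex* if $c_i>0$ and *concave* if $c_i<0$. We write $p$ and $q$ for the numbers of ridges of these two *types*. Ridge $i$ of $f_b$ is *active* at $x$ if its *residual* $a_i^Tx-b_i$ vanishes.

We reserve the word *perturbation* for a vector $b$ such that, at every point, the active ridges of $f_b$ have linearly independent normals. This excludes only finitely many hyperplanes of $\mathbb R^m$.

A *basis* is a set $B$ of $n$ ridges with independent normals, and the point $v_B$ where they are all active is a *vertex*. A *single-dropping direction* at $v_B$ keeps all but one of these ridges active. Up to positive scaling there are $2n$ such directions. A *slope* is a one-sided directional derivative.

**Definition 1** *The function $f$ is* non-optimal *if $f(d)<0$ for some $d$. A* trap *is a vertex that is a local minimum of $f_b$, and it is* strict *if the minimum is strict. When $f$ is non-optimal, the traps are called* spurious, *and the perturbation $b$ is* safe *for $f$ if there are none.*

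The following is essentially [6, Theorem 2].

**Proposition 1** *Let $b$ be a perturbation. No concave ridge is active at a local minimum of $f_b$, and every strict local minimum is a vertex. A vertex is a trap if and only if its $2n$ single-dropping slopes are non-negative, and a strict trap if and only if they are positive.*

**Proof:** Complete the active residuals to an affine coordinate system $\xi$ centred at the point. Locally, $f_b$ is a constant plus a sum of functions of one coordinate each. These have the form $c_i|\xi_i|+u_i\xi_i$ for the active ridges and are linear for the other coordinates. All the assertions follow. □

We also use the convex majorants familiar from polyhedral d.c. programming [13]. Given signs $s_j=\pm1$ for the concave ridges, let $f_b^s$ be obtained from (2) by replacing $|a_j^Tx-b_j|$ with $s_j(a_j^Tx-b_j)$ for every concave $j$. Then $f_b^s$ is convex and $f_b\le f_b^s$. Equality holds exactly where $s_j(a_j^Tx-b_j)\ge0$ for all concave $j$.

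Call $s$ a *descent pattern* if some $d$ has $f(d)<0$ and $s_ja_j^Td\ge0$ for all concave $j$. In that case $f_b^s$ tends to $-\infty$ along $d$, so, being convex, it has no local minimum.

All asymptotic statements are for fixed $n$, and implied constants depend only on $n$.

## 3 The Worst Perturbation

Let $S_n(p,q)$ be the largest number of strict traps of $f_b$, over all perturbations $b$ and all non-optimal $f$ with $p$ convex and $q$ concave ridges. Let $S_n(m)$ be its maximum over $p+q=m$.

**Theorem 1 (Extremal Count)** *For all $p$ and $q$,*

$$S_n(p,q)\le\min\left\{\binom pn,\ \sum_{j=1}^n\binom qj\right\}. \tag{3}$$

*Equality holds if $p\le q+1$ or $p\ge q+n-1$, and hence for all $p,q$ when $n\le3$. For odd $m>6n$,*

$$S_n(m)=\binom{(m+1)/2}{n}.$$

### 3.1 The Construction

As in the upper bound theorem, the extremal normals lie on the moment curve. We pair each concave ridge with a nearby convex one. A point then represents a polynomial, and each pair acts as a barrier against which one of its roots is pressed.

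**Proposition 2** *Let $q\ge0$ and $0\le r\le n$. There is a function (1) with $q+r$ convex and $q$ concave ridges, and a perturbation of it with at least $\sum_{j=0}^r\binom q{n-j}$ strict traps. If $r<n$, the function can be taken non-optimal.*

**Proof:** Associate with $x$ the polynomials $X(t)=\sum_{l=1}^nx_lt^{l-1}$ and $P(t)=t^n+X(t)$. For small $\theta>0$, and then much smaller $\epsilon>0$, put

$$f(x)=\theta^{r+1}x_n+\sum_{i=1}^q\bigl(|X(i)|-|X(i+\epsilon)|\bigr)+\sum_{l=1}^r\theta^l\,|X(q+l)| .$$

Give the ridge $X(t)=0$ the right-hand side $-t^n$, so that $f_b$ is obtained by writing $P$ for $X$. This is a perturbation, because $P$ has at most $n$ roots and any $n$ or fewer of the normals are independent.

If $r<n$, some $X$ with $x_n=-1$ vanishes at $q+1,\dots,q+r$. At this point $f$ tends to $-\theta^{r+1}$ as $\epsilon\to0$. Hence $f$ is non-optimal for small $\epsilon$.

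Let $0\le j\le r$. Consider a vertex at which the roots of $P$ are $q+1,\dots,q+j$ together with any $n-j$ of the numbers $1,\dots,q$. There are $\sum_{j=0}^r\binom q{n-j}$ such vertices in all, and we show that each is a strict trap.

Fix a root $\tau$ and write $P(t)=(t-\tau)Q(t)$. The line that drops ridge $\tau$ consists of the polynomials $(t-\rho)Q(t)$, $\rho\in\mathbb R$. On it, $f_b$ equals a constant plus

$$\psi(\rho)=-\theta^{r+1}\rho+\sum_{i=1}^q\bigl(|Q(i)|\,|\rho-i|-|Q(i+\epsilon)|\,|\rho-i-\epsilon|\bigr)+\sum_{l=1}^r\theta^l|Q(q+l)|\,|\rho-q-l| .$$

By Proposition 1, it suffices to show that the left derivative of $\psi$ at $\tau$ is negative and the right derivative is positive.

The roots are distinct integers, so $|Q(\tau)|\ge1$. Let $C$ bound $1+\sum_l|Q(q+l)|$ for the finitely many polynomials $Q$ concerned, and take $\theta<1/C$. As $\epsilon\to0$, the contribution of each pair $i\ne\tau$ to either derivative tends to zero.

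*Case 1: $\tau\le q$.* The left and right derivatives tend to $-\kappa$ and $2|Q(\tau)|-\kappa$, where

$$0<\kappa=\theta^{r+1}+\sum_{l=1}^r\theta^l|Q(q+l)|\le C\theta<1 .$$

*Case 2: $\tau=q+l$ with $1\le l\le j$.* The polynomial $Q$ vanishes at the other points among $q+1,\dots,q+j$. The two derivatives therefore tend to $\mp\theta^l|Q(\tau)|-\kappa'$, where

$$0<\kappa'=\theta^{r+1}+\sum_{l'>j}\theta^{l'}|Q(q+l')|\le C\theta^{j+1}<\theta^l .$$

In both cases the signs are as required once $\epsilon$ is small. □

### 3.2 Proof of Theorem 1

By Proposition 1, a trap is determined by $n$ convex ridges, which gives the bound $\binom pn$.

A trap also lies in one of the open cells cut out by the concave ridges of $f_b$, and there are at most $\sum_{j=0}^n\binom qj$ of these [2]. The function $f_b$ is convex on each cell, so each cell holds at most one strict trap.

Choose $d$ with $f(d)<0$ lying on no concave ridge of $f$, and let $s$ be its sign vector. The cell with signs $s$ contains all large multiples of $d$, so it is non-empty. It holds no trap, because $s$ is a descent pattern. This proves (3).

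For equality, Proposition 2 gives $\binom pn$ strict traps when $p=q$ (take $r=0$) and when $p=q+1$ (take $r=1$). It gives $\sum_{j=1}^n\binom qj$ when $p=q+n-1$ (take $r=n-1$). Further ridges of either type can be added, with generic right-hand sides and very small coefficients, without destroying a strict trap or a descent direction. This covers $p<q$ and $p>q+n-1$.

Finally, let $m=2k-1$ with $k\ge3n+1$. The choice $(p,q)=(k,k-1)$ gives $\binom kn$ strict traps, and no $p\le k$ gives more. If $p>k$, then $q\le k-2$. Since $\binom{k-2}{j-1}\le\frac12\binom{k-2}{j}$ for $j\le n$, the bound (3) is then at most

$$\binom{k-2}{n}+2\binom{k-2}{n-1}\le\binom kn .\qquad\square$$

**Remarks:**

- Since $S_n(m)$ is non-decreasing in $m$, we have $S_n(m)=(2^{-n}+O(1/m))\binom mn$ for both parities.
- If $f$ is not required to be non-optimal, the same proof shows that the maximum is $\min\{\binom pn,\sum_{j=0}^n\binom qj\}$ whenever $p\le q+1$ or $p\ge q+n$.
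- For $r=0$, the function $f$ tends to $\theta x_n$ uniformly on the unit sphere as $\epsilon\to0$. Almost half of all directions are then descent directions, and yet every vertex of the convex ridges is a trap.

## 4 Random Perturbations

The preceding construction places the right-hand sides with care, whereas in practice they are drawn at random. Rescaling a normal changes the effective size of its perturbation, so we take the normals to have unit length.

**Theorem 2 (Expected Count)** *Suppose that $\|a_i\|_2=1$ for all $i$ and that the $b_i$ are independent standard Gaussian variables.*

1. *For every such $f$, the expected number of traps of $f_b$ is $O(m^{n-1/2})$.*
2. *For every large $m$, some such $f$ with at most $m$ ridges is non-optimal and has an expected number $\Omega(m^{n-1/2})$ of strict traps.*

Part 1 assumes nothing about the conditioning of the normals or the sizes of the coefficients. The idea of its proof is that a ridge is unlikely to hold a minimum when many heavier ridges are nearly interchangeable with it. The main work is to show that most bases contain such a ridge.

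### 4.1 Rival Ridges

For a basis $B$ and any ridge $k$, let $\lambda_k^B$ be the coordinate vector of $a_k$, so that $a_k=\sum_{j\in B}\lambda^B_{kj}a_j$. Let $e_j$ denote a coordinate unit vector.

**Definition 2** *A ridge $k\notin B$ is a* rival *of $j\in B$ if $\|\lambda_k^B-e_j\|_1\le\frac14$ and $|c_k|\ge|c_j|$. We write $R(B)$ for the number of ridges that are rivals of some member of $B$.*

We need Erdős's form of the Littlewood–Offord inequality [8]. Consider a sum of $Y$ independent fair signs with coefficients of absolute value at least $\gamma>0$. It falls in any given half-open interval of length $2\gamma$ with probability at most

$$2^{-Y}\binom{Y}{\lfloor Y/2\rfloor}\le(Y+1)^{-1/2}. \tag{4}$$

**Proposition 3** *The probability that $v_B$ is a trap is $O\bigl((1+R(B))^{-1/2}\bigr)$.*

**Proof:** Almost surely $b$ is a perturbation. Choose $j\in B$ with $N\ge R(B)/n$ rivals. Let $d$ be the single-dropping direction with $a_j^Td=1$, and let $b_B$ collect the right-hand sides in $B$. The slopes at $v_B$ along $\pm d$ are $c_j\pm\Sigma$, where

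$$\Sigma=g^Td+\sum_{k\notin B}c_k\lambda^B_{kj}\,\sigma_k,\qquad \sigma_k=\operatorname{sign}\bigl((\lambda_k^B)^Tb_B-b_k\bigr).$$

A trap therefore requires $|\Sigma|\le|c_j|$.

Condition on all right-hand sides except those of the rivals of $j$. Each rival has $|c_k\lambda^B_{kj}|\ge\frac34|c_j|$ and $\|\lambda_k^B\|_2\le\frac54$. The signs of the rivals are independent, and each takes either value with probability at least

$$\beta=\overline\Phi\bigl(\tfrac54\|b_B\|_2\bigr),$$

where $\overline\Phi$ is the Gaussian upper tail. Each sign can thus be generated as a mixture that is a fair sign with probability $2\beta$.

The number $Y$ of fair signs is binomial with parameters $N$ and $2\beta$, so $\mathbb E\,(Y+1)^{-1}\le(2\beta(N+1))^{-1}$. Two half-open intervals of length $\frac32|c_j|$ cover $[-|c_j|,|c_j|]$. By (4) and Jensen's inequality, the conditional probability of a trap is at most $2(2\beta(N+1))^{-1/2}$.

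Finally, the standard lower estimate for $\overline\Phi$ gives

$$\beta^{-1/2}=O\Bigl((1+\|b_B\|_2)^{1/2}\exp\bigl(\tfrac{25}{64}\|b_B\|_2^2\bigr)\Bigr).$$

This has finite expectation because $\frac{25}{64}<\frac12$. □

### 4.2 Bases Without Rivals

**Proposition 4** *In any family of $M$ ridges with unit normals, the number of bases with no rival in the family is $O(M^{n-2/3})$.*

**Proof:** Put $\Gamma=2n$. Let $\omega_t(B)$ be the number of ridges $k$ of the family, members of $B$ included, with $\|\lambda_k^B\|_1\le\Gamma^t$.

*Step 1.* We show that, summing over all bases,

$$\sum_B\frac1{\omega_1(B)}\le\binom M{n-1}(1+\ln M). \tag{5}$$

Let $L$ be a set of $n-1$ ridges with independent normals, and let $u$ be a unit vector orthogonal to these normals. Write

$$a_k=h_ku+\sum_{l\in L}\mu_{kl}a_l .$$

Let $J_L$ be the set of $k$ with $h_k\ne0$ and $|\mu_{kl}|\le1$ for all $l\in L$.

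Every basis $B$ has the form $L\cup\{j\}$ with $j\in J_L$. Indeed, let $\{d_l\}_{l\in B}$ be the dual basis of $\{a_l\}_{l\in B}$, choose $j$ with $\|d_j\|_2$ largest, and put $L=B\setminus\{j\}$. Then $|h_j|=1/\|d_j\|_2$. For $l\in L$, the equation $a_j^Td_l=0$ gives $|\mu_{jl}|=|h_ju^Td_l|\le1$.

If $j,k\in J_L$ and $|h_k|\le|h_j|$, then

$$a_k=\frac{h_k}{h_j}a_j+\sum_{l\in L}\Bigl(\mu_{kl}-\frac{h_k}{h_j}\mu_{jl}\Bigr)a_l ,$$

and these coefficients have $l_1$ norm less than $\Gamma$. Hence the $i$th member $j$ of $J_L$, in order of increasing $|h_j|$, has $\omega_1(L\cup\{j\})\ge i$. Summing over $i$ and $L$ gives (5).

*Step 2.* Let $B$ have no rival. Since $1\le\omega_0(B)\le\dots\le\omega_4(B)\le M$, there is $t\le3$ with

$$\omega_{t+1}(B)\le M^{1/4}\omega_t(B).$$

Let $k$ be any of the ridges counted by $\omega_t(B)$. The normals have unit length, so $\|\lambda_k^B\|_1\ge1$, and we can select $j\in B$ with $|\lambda^B_{kj}|\ge1/n$. Put $B'=(B\setminus\{j\})\cup\{k\}$. This is a basis, equal to $B$ if $k\in B$. We say that $B$ *produces* the pair $(B',k)$.

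Every normal of $B'$ has coordinates of $l_1$ norm at most $\Gamma^t$ in $B$. Therefore $\omega_1(B')\le\omega_{t+1}(B)$. Summing over the $\omega_t(B)$ choices of $k$, we obtain

$$\sum_{(B',k)\text{ produced by }B}\frac1{\omega_1(B')}\ge M^{-1/4}. \tag{6}$$

*Step 3.* We show that a given pair $(B',k)$ is produced by $O(1)$ bases without rivals. Such a basis is $B=(B'\setminus\{k\})\cup\{j\}$ for some $j$. Solving the expansion of $a_k$ in $B$ for $a_j$ gives

$$\|\lambda_j^{B'}\|_1\le n(1+\Gamma^3).$$

Suppose that $j'\ne j$ gives a second such basis. The normals of $B'$ have coordinates of $l_1$ norm at most $\Gamma^3$ in $B$, so

$$\|\lambda^B_{j'}-e_j\|_1\le\Gamma^3\,\|\lambda^{B'}_{j'}-\lambda^{B'}_{j}\|_1 .$$

The same holds with the two bases exchanged. If the right side were at most $\frac14$, then one of $j,j'$ would be a rival of the other, which is excluded. The vectors $\lambda_j^{B'}$ are thus $1/(4\Gamma^3)$-separated in a bounded subset of $\mathbb R^n$, and their number is $O(1)$.

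Now sum (6) over all bases without rivals. By Step 3 and (5), their number is $O(M^{n-3/4}(1+\ln M))$, which is $O(M^{n-2/3})$. □

### 4.3 Proof of Theorem 2

*Part 1.* We use the sampling argument of Clarkson and Shor [5]. Let $1\le N\le2m$, and retain each ridge independently with probability $1/(2N)$. A basis with $R(B)<N$ is retained without any of its rivals with probability at least $\frac12(2N)^{-n}$. The size $M$ of the sample satisfies $\mathbb E\,M^{n-2/3}=O((m/N)^{n-2/3})$. By Proposition 4,

$$\#\{B:R(B)<N\}=O\bigl(N^{2/3}m^{n-2/3}\bigr).$$

Group the bases by the least power of two $N$ exceeding $R(B)$, and apply Proposition 3. The expected number of traps is

$$O\Bigl(m^{n-2/3}\sum_{N=2^i\le2m}N^{1/6}\Bigr)=O(m^{n-1/2}).$$

*Part 2.* We allow repeated normals at first. Let $K=\lfloor m/(3n-1)\rfloor$ and $g=-e_1$. Take $2K$ ridges with normal $e_1$, half with coefficient $1$ and half with coefficient $-1$. Together with $g^Tx$ they form a function $\phi(x_1)$.

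From left to right, the derivative of $\phi$ runs through the values $2W-1$, where $W$ is a uniformly random $\pm1$ walk of length $2K$ from $0$ to $0$. Each step of $W$ from $0$ to $1$ gives a point $z$ near which $\phi(x_1)=\phi(z)+|x_1-z|$. By (4), the expected number of these points is

$$\frac12\sum_{j=0}^{K-1}\frac{\binom{2j}j\binom{2K-2j}{K-j}}{\binom{2K}K}=\frac12\left(\frac{4^K}{\binom{2K}K}-1\right)\ge\frac{\sqrt{2K+1}-1}2 .$$

This is the usual square-root law for changes of sign; compare [9].

Next put $w=1/(8nK)$. For $2\le l\le n$ and $1\le i\le K$, add a *triple* $(l,i)$ of ridges with coefficients $2w,-w,-w$ and common normal

$$a_{li}=\sqrt{1-\epsilon^{2i}}\;e_1+\epsilon^ie_l .$$

The contribution of a triple is a $4w$-Lipschitz function of $a_{li}^Tx$. It is locally constant outside the interval spanned by the three right-hand sides. Call the triple *good* if the right-hand side of its convex ridge is the middle one. This has probability $\frac13$.

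Fix $b$ with distinct entries. Choose a point $z$ as above and a good triple $(l,i_l)$ for each $l$. Let $v$ be the point with $v_1=z$ at which the convex ridges of the chosen triples are active. Use the local coordinates $\xi_1=x_1-z$ and the residuals $\xi_2,\dots,\xi_n$ of these ridges. For small $\epsilon$, the triples behave near $v$ as follows.

- If $i<i_l$, then $|a_{li}^Tv|\to\infty$ as $\epsilon\to0$, so the triple $(l,i)$ contributes a constant.
- The triple $(l,i_l)$ contributes a constant plus $2w|\xi_l|$.
- If $i>i_l$, then $|a_{li}^T(x-v)|\le|\xi_1|+\epsilon|\xi_l|$.

The Lipschitz constants of all the triples sum to less than $\frac12$. Hence, near $v$,

$$f_b(x)-f_b(v)\ge\tfrac12|\xi_1|+\bigl(2w-\tfrac\epsilon2\bigr)\sum_{l=2}^n|\xi_l| .$$

For small $\epsilon$, the points $v$ are therefore strict local minima, and different choices give different points. By independence and Fatou's lemma, we can fix $\epsilon$ so that the expected number of strict traps is $\Omega(\sqrt K\,(K/3)^{n-1})$.

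It remains to tilt the normals slightly into pairwise non-parallel unit vectors. For almost every $b$, Proposition 1 shows that each strict trap survives all sufficiently small tilts. A second use of Fatou's lemma preserves the order of the expectation. Before the tilt the unperturbed function is $-x_1$, so after a small tilt we still have $f(e_1)<0$. □

## 5 Safe Perturbations

### 5.1 Existence

If $q=0$, every perturbation is safe for a non-optimal $f$, since $f_b$ is convex and unbounded below. The same holds if the convex normals do not span $\mathbb R^n$, by Proposition 1. The remaining case is covered by the next result.

**Proposition 5** *Fix the normals and their types. Suppose that $q\ge1$ and that the convex normals span $\mathbb R^n$. There is a list of at most*

$$\min\left\{2\binom p{n-1},\ 2\sum_{j=0}^{n-1}\binom{q-1}j\right\} \tag{7}$$

*perturbations that contains a safe one for every non-optimal $f$ with these normals and types.*

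**Proof:** Given a sign vector $s$, fix the right-hand sides of the convex ridges. Give each concave ridge $j$ the right-hand side $-Hs_j$, with $H$ large. At every vertex of the convex ridges, the concave residuals are then non-zero with signs $s$. This is an open condition, so some perturbation $b(s)$ satisfies it.

By Proposition 1, a trap of $f_{b(s)}$ would be such a vertex, and hence a local minimum of $f^s_{b(s)}$. Thus $b(s)$ is safe whenever $s$ is a descent pattern. It suffices to list sign vectors that always include a descent pattern, and there are two ways of doing so.

The first is to list the sign vectors of the open cells cut out by the concave ridges of $f$. There are at most $2\sum_{j<n}\binom{q-1}j$ of them [7], and the open set $\{f<0\}$ meets one of these cells.

The second uses the pointed cones cut out by the convex ridges. On each of them $f$ is concave and positively homogeneous. If $f$ is negative somewhere on such a cone, it is therefore negative on an extreme ray. There are at most $2\binom p{n-1}$ such rays in all, and we list one compatible sign vector for each. □

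### 5.2 Oblivious Schemes

The classical perturbation rules do not look at the objective. We allow a rule somewhat more information than that.

**Definition 3** *An* oblivious scheme *assigns a probability distribution on perturbations to each list of normals and types. We write $\pi_n(m)$ for the supremum of the numbers $\pi$ such that some oblivious scheme is safe with probability at least $\pi$ for every non-optimal $f$ with at most $m$ ridges.*

**Theorem 3 (Oblivious Schemes)** *For fixed $n\ge2$, as $m\to\infty$,*

$$\pi_n(m)\sim\frac{2^{n-2}(n-1)!}{m^{n-1}} .$$

For the upper bound we start from a non-negative function that vanishes on many rays. Any one of these rays can be turned into a descent direction, and a perturbation can prepare for only one of them.

**Proposition 6** *Let $F\ge0$ have the form (1), with convex normals spanning $\mathbb R^n$. Suppose that its zero set consists of exactly $N$ rays. Then there are non-optimal functions $f^1,\dots,f^N$, with the same normals and types as $F$, such that every perturbation is safe for at most one of them.*

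**Proof:** Let $d_1,\dots,d_N$ generate the rays, and let $L_k$ be the set of convex ridges containing $d_k$. These ridges meet only in the line $\mathbb Rd_k$. Otherwise, take $e$ in their intersection and independent of $d_k$. For small $|\alpha|$, the function $F(d_k+\alpha e)$ is concave, non-negative and zero at $\alpha=0$. It then vanishes on an interval, giving infinitely many zero rays.

Define

$$\Delta^k(x)=\sum_{i\in L_k}|a_i^Tx|-\eta\,d_k^Tx,\qquad f^k=F+\delta\Delta^k .$$

Choose $\eta>0$ so small that $\Delta^k(d_l)>0$ whenever $l\ne k$. Since $\Delta^k(d_k)<0$, each $f^k$ is non-optimal for every $\delta>0$.

The slopes of $F_b$ along unit single-dropping directions belong to a finite set that does not depend on $b$. Choose $\delta>0$ so that the Lipschitz constant of each $\delta\Delta^k$ is below every positive member of that set.

Now let $b$ be a perturbation. The function $F_b-F$ is bounded, so the piecewise linear function $F_b$ is bounded below and attains its minimum. Let $s$ be the sign vector of the concave residuals at some minimizer, and let $Z$ be the polyhedron of minimizers of $F_b^s$.

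Since $F_b\le F_b^s$, with equality at that minimizer, every point of $Z$ minimizes $F_b$ and satisfies $F_b=F_b^s$. By Proposition 1, no concave ridge is active there. Hence $F_b=F_b^s$ near every point of $Z$.

Each recession direction of $Z$ is a zero of $F$, again because $F_b-F$ is bounded. Moreover, $Z$ contains no line, because $F_b^s$ has a kink on every line. The recession cone of $Z$ is convex, so it is either $\{0\}$ or a single one of the $N$ rays.

Let $k$ be any index for which $d_k$ is not in this cone. We show that $f_b^k$ has a trap. The convex function $\Delta_b^k$ grows along the recession ray, if there is one, so it attains its minimum over $Z$. The set $Z$ is a union of closed faces of the arrangement of convex ridges. These faces are pointed, and $\Delta^k_b$ is affine on each. The minimum is therefore attained at a vertex $v$.

Consider a unit single-dropping direction at $v$. If the slope of $F_b$ is positive, then so is that of $f_b^k$, by the choice of $\delta$. If it is zero, the direction stays in $Z$ initially, so the slope of $\Delta_b^k$ is non-negative. By Proposition 1, $v$ is a trap of $f_b^k$. □

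**Proof of Theorem 3:** Since $\min(p,q)\le m/2$, the quantity (7) is at most

$$(1+o(1))\,\frac{2(m/2)^{n-1}}{(n-1)!}. \tag{8}$$

Drawing uniformly from the list of Proposition 5 gives the lower bound on $\pi_n(m)$.

By Proposition 6, any oblivious scheme is safe with probability at most $1/N$ for one of the functions $f^k$. It remains to construct $F$ with $N$ asymptotic to (8).

For an integer $T\ge1$, put $\gamma_0=\gamma_{2T}=-\frac12$ and $\gamma_j=(-1)^{j+1}$ for $0<j<2T$. The sawtooth

$$\chi(u)=\sum_{j=0}^{2T}\gamma_j|u-j|$$

vanishes outside $(0,2T)$ and takes values in $[-1,0]$. It equals $-1$ exactly at $1,3,\dots,2T-1$.

Take linear forms $\ell_1,\dots,\ell_K$ such that any $n$ of $\ell_1,\dots,\ell_K,x_n$ are independent. After multiplying the $\ell_i$ by a large constant, no $n$ of the strips $0\le\ell_i\le2T$ meet in the hyperplane $x_n=1$. For large $H$, define

$$F(x)=(n-1)|x_n|+\sum_{i=1}^K\sum_{j=0}^{2T}\gamma_j|\ell_i(x)-jx_n|+\sum_{l=1}^{n-1}\bigl(|x_l-Hx_n|+|x_l+Hx_n|-2H|x_n|\bigr).$$

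This function is even, and its convex normals span $\mathbb R^n$. On $x_n=0$ it equals $2\sum_{l<n}|x_l|$, because $\sum_j\gamma_j=0$. On $x_n=1$ it equals

$$(n-1)+\sum_{i=1}^K\chi(\ell_i(x))+2\sum_{l=1}^{n-1}\max(0,|x_l|-H).$$

At most $n-1$ terms of the first sum are non-zero at any point, so $F\ge0$. For large $H$, the zeros on $x_n=1$ are exactly the points at which $n-1$ of the $\ell_i$ take odd integer values in $(0,2T)$. Thus $F$ has exactly

$$N=2\binom K{n-1}T^{n-1}$$

zero rays, and it has at most $K(2T+1)+2n-1$ ridges. Take $K=\lfloor\sqrt m\rfloor$ and $T$ as large as the bound $m$ allows. Then $KT\sim m/2$, so $N$ is asymptotic to (8). □

**Remark:** The proof of Proposition 5 shows that evaluating $f$ on at most $2\binom p{n-1}$ rays decides optimality outright. For the functions just constructed, $p\sim m/2$, so this number is asymptotic to $N$. A list of oblivious perturbations that is sure to contain a safe one must therefore, in the worst case, be asymptotically as long as this exhaustive list of directions.

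## 6 Conclusions

We have measured the failure of the perturbation technique at a continuous, decomposable, degenerate point in three ways. In fixed dimension, the worst perturbation makes about $2^{-n}\binom mn$ vertices into strict spurious minima. A Gaussian perturbation of unit ridges reduces the worst-case number only to order $m^{n-1/2}$. Safe perturbations always exist, but a rule that sees only the normals and their types cannot guarantee one with probability of order greater than $m^{1-n}$.

These results concern the vertices at which the algorithm of [6] can stop. A particular run may avoid them, and we have not estimated the probability that it does. We have also left open the exact value of $S_n(p,q)$ for $q+2\le p\le q+n-2$, where Proposition 2 and (3) give lower and upper bounds. Finally, Proposition 3 uses a lower estimate for the Gaussian tail, so our proof of Theorem 2 does not cover perturbations of bounded support.
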